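\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\title{Multiplicative Complexity of Reed--Solomon Encoding and\\
Pruned Fourier Transforms over Characteristic-2 Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Cyclotomic fast Fourier transforms (CFFTs) are used in Reed--Solomon
coding because they need few multiplications, but how few are possible
has not been known. We answer this question asymptotically for
narrow-sense Reed--Solomon codes of length $n=2^m-1$ over GF$(2^m)$ with
redundancy $r=o(n)$. If $\rho$ is the redundancy of the binary BCH
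subcode, then $(1+o(1))\rho$ multiplications are necessary and
sufficient for encoding, for computing the syndromes, and for the Chien
search of a polynomial of degree $r$. The algorithms use
$n(\log n)^{O(1)}$ additions, and the lower bound holds for all
arithmetic circuits. We also prove lower bounds for the full transform
when the odd part of $m$ tends to infinity. Every linear circuit then
needs $(2-o(1))n$ multiplications, and every CFFT of the usual bilinear
form needs $(9/4-o(1))n$. The exact constant for the full transform
remains open.
\end{abstract}

\section{Introduction}
Reed--Solomon (RS) codes over GF$(2^m)$ protect data in many storage and
communication systems. Their syndrome computation and Chien search are
discrete Fourier transforms (DFTs) with most outputs or most inputs
removed, and encoding reduces to a transform of the same kind. A field
multiplier is much larger than an adder, so algorithms for these
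\emph{pruned} DFTs are compared first by their numbers of
multiplications.

The CFFT of Trifonov and Fedorenko \cite{TF} confines all
multiplications to small blocks, one for each cyclotomic coset. Pruned
versions have been developed for RS decoders \cite{CY}, and the blocks
have been improved for even $m$ \cite{Fed11}. Wu and Yan \cite{WY} gave
an asymptotic analysis for $n=2^m-1$, with
$O(n(\log n)^{\log(3/2)})$ multiplications and
$O(n^2/(\log n)^{\log(8/3)})$ additions. They concluded that no known
algorithm uses fewer multiplications. Their first bound becomes $O(n)$
if the blocks are computed by the algorithms of Chudnovsky and
Chudnovsky \cite{CC,STV}. The same substitution gives $O(\rho)$
multiplications for the syndromes, where $\rho$ is the redundancy of the
binary subcode. We regard these orders of growth as known.

These results do not say what the best possible algorithm costs. For the
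DFT over the complex numbers, this is the subject of the theory of
Winograd and others \cite{Win79,AFW}. Over GF$(2^m)$ there are two
obstacles. The only free scalars are $0$ and $1$, too few for the
interpolation on which the optimal algorithms rest. Moreover, lower
bounds for single blocks cannot simply be added, since one
multiplication may serve many cosets.

In this paper, we determine the multiplicative complexity of encoding,
syndrome computation and Chien search, with its leading constant, for
narrow-sense primitive RS codes whose rate tends to one. It is
$(1+o(1))\rho$, and it is attained with a quasi-linear number of
additions. For example, a $t$-error-correcting code with
$2t\le\sqrt n$ can be encoded with $(1+o(1))tm$ multiplications, and no
linear encoding map can be computed with fewer than $tm-2t$. The
algorithm processes many blocks together, using the product rule for
finite differences on the Boolean cube.

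We then show that the syndromes and the Chien search cost more at lower
rates, provided that the odd part of $m$ tends to infinity. Under this
condition every linear circuit for the full DFT needs $(2-o(1))n$
multiplications, and bilinear CFFTs need $(9/4-o(1))n$. Thus the count
$2n$, which interpolation achieves over a large ground field, is out of
reach for binary bilinear CFFTs. These last bounds do not cover $m=2^a$,
and we do not match them by an algorithm.

\section{Cyclotomic Fast Fourier Transforms}
\label{sec:CFFT}
We first fix the model and recall the decomposition of \cite{TF}. Let
$K=\mathrm{GF}(2^m)$, let $n=2^m-1$, and let $\alpha$ be a primitive
element. Logarithms are to base two, $H$ is the binary entropy function,
and limits are taken as $m\to\infty$ unless stated otherwise.

An \emph{arithmetic circuit} starts from its inputs and arbitrary
constants of $K$, and uses additions and multiplications. Every
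multiplication is counted, including multiplications by constants. A
\emph{linear circuit} uses only additions and multiplications by
constants. For a matrix $M$ over $K$, let $\mu(M)$ be the least number
of multiplications in a linear circuit for $v\mapsto Mv$. Binary
matrices cost no multiplications. Reversing a linear circuit gives one
for $M^T$ with the same multiplications and, up to the numbers of inputs
and outputs, the same number of additions \cite{BCS}. A \emph{bilinear
CFFT} for $M$ is a factorization
\begin{equation}
M=A_0+Q\diag(c_1,\dots,c_\mu)P \label{eq:bil}
\end{equation}
with binary $A_0,Q,P$. It uses $\mu$ multiplications. The algorithms
analyzed in \cite{CY,WY} have this form.

For $J\subseteq\mathbb Z_n$, the pruned DFT is
$F_J=(\alpha^{ij})_{0\le i<n,\,j\in J}$, and $F=F_{\mathbb Z_n}$ is the
full DFT. Let $C$ range over the cyclotomic cosets that meet $J$, and
let $\kappa$ be their number. Put
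\[
m_C=|C|,\qquad k_C=|C\cap J|,\qquad \rho=\sum\nolimits_C m_C .
\]
The binary vectors in the kernel of $F_J^T$ form a cyclic code of
dimension $n-\rho$ \cite{MS}. Fewer than $2^{m/2+1}$ residues lie in
cosets of size less than $m$.

Choose $s_C\in C$ and let $E_C=\{0\le e<m_C:2^es_C\in J\}$. Let
$\theta_C$ generate the field GF$(2^{m_C})$, with the same choice for
all cosets of one size. The coset $C$ contributes to the $i$-th output
the value of the additive polynomial
$\sum_{e\in E_C}f_{2^es_C}\,y^{2^e}$ at $y=\alpha^{is_C}$. Expanding
$\alpha^{is_C}$ in powers of $\theta_C$ gives
\begin{equation}
F_J=A\,L\,\Pi,\qquad L=\bigoplus\nolimits_C L_C,\qquad
L_C=\big(\theta_C^{\,u2^e}\big)_{0\le u<m_C,\ e\in E_C},
\label{eq:cfft}
\end{equation}
where $\Pi$ is a permutation matrix and $A$ is a binary $n\times\rho$
matrix. For the full DFT, $A$ is invertible.

The narrow-sense RS code of redundancy $r$ is the kernel of $F_J^T$ for
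$J=\{1,\dots,r\}$. Its binary subcode is the BCH code of redundancy
$\rho$. For $r=2t\le\sqrt n$ we have $\rho=tm$ \cite{MS}. The syndromes
of a word $v$ are $F_J^Tv$. The Chien search evaluates a polynomial of
degree at most $r$ at all nonzero elements of $K$, which amounts to
applying $F_J$ and adding the constant term.

\section{Computational Complexities of Pruned DFTs over
Characteristic-2 Fields}
Our results are the following three theorems.

\begin{thm}\label{thm:rs}
Let $1\le r=o(n)$. For the narrow-sense RS code of length $n$ and
redundancy $r$, each of systematic encoding, syndrome computation, and
Chien search of degree $r$ has a linear circuit with $(1+o(1))\rho$
multiplications and $n(\log n)^{O(1)}$ additions. Conversely, every
arithmetic circuit for the syndromes, for this Chien search, or for any
linear encoding map of the code has at least $\rho-r=(1-o(1))\rho$
multiplications.
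\end{thm}

\begin{thm}\label{thm:two}
Suppose that the odd part of $m$ tends to infinity. Then, uniformly in
$J$,
\[
\mu(F_J)\ge\rho+|J|-o(\kappa m).
\]
In particular, $\mu(F)\ge(2-o(1))n$.
\end{thm}

\begin{thm}\label{thm:bil}
Suppose that the odd part of $m$ tends to infinity. Then every bilinear
CFFT for $F$ uses at least $(9/4-o(1))n$ multiplications.
\end{thm}

\subsection{Multiplicative Complexities: Upper Bounds}
\label{sec:upper}
A block $L_C$ of a high-rate code typically has $m$ rows and few
columns. Computed directly, it costs one multiplication per entry. The
next lemma brings this down to about one per row when many copies are
processed together.

\begin{lem}\label{lem:batch}
Fix $g>1$. Let $M$ be an $l\times k$ matrix whose entries lie in the
$\F_2$-span of $\beta_1,\dots,\beta_d\in K$. There is an integer
$T\le2^{H(1/(g+1))d}$ such that $M$ can be applied to $T$ vectors with
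\[
(1+o(1))(1+1/g)(l+gk)\,T
\]
multiplications and $O_g(dklT)$ additions. The number $T$ and the $o(1)$
term depend only on $g$ and $d$, and the latter tends to zero as
$d\to\infty$.
\end{lem}

\begin{proof}
Write $M=\sum_i\beta_iN_i$ with binary matrices $N_i$. A function on
$\F_2^d$ with values in a $K$-vector space has a unique expansion in the
monomials $a^S=\prod_{i\in S}a_i$. Let
$\partial_if(a)=f(a+e_i)+f(a)$. Thus $\partial_ia^S=a^{S\setminus\{i\}}$
if $i\in S$, and $\partial_ia^S=0$ otherwise. Define
\[
c(a)=\sum\nolimits_i\beta_ia_i,\qquad \D=\sum\nolimits_iN_i\partial_i .
\]
For $f:\F_2^d\to K^k$ we have
$\partial_i(cf)=c\,\partial_if+\beta_if+\beta_i\partial_if$. Multiplying
by $N_i$ and summing gives
\begin{equation}
\D(cf)+c\,\D f=Mf+\sum\nolimits_i\beta_iN_i\,\partial_if .
\label{eq:leibniz}
\end{equation}

Put $D=\lfloor d/(g+1)\rfloor$. Let $T$ be the number of sets $S$ with
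$|S|\le D$ and $|S|\equiv D\pmod 2$. Index the input vectors $f_S$ by
these sets, and let $f=\sum_Sf_Sa^S$. Every monomial in the last sum of
\eqref{eq:leibniz} has degree of the opposite parity. Hence, for each of
our sets $S$, the coefficient of $a^S$ on the left side is $Mf_S$.

Let $B_j$ be the Hamming ball of radius $j$ about zero. A function of
degree at most $j$ is determined by its values on $B_j$. The passage
between coefficients and these values is, in both directions, the binary
subset-sum transform, which takes at most $d|B_j|$ additions per
component. Since $\deg(cf)\le D+1$ and $\deg(c\,\D f)\le D$, we need
only the products $c(a)f(a)$ for $a\in B_{D+1}$ and $c(a)(\D f)(a)$ for
$a\in B_D$. The operator $\D$ is binary and takes $O(dkl)$ additions per
monomial. The number of multiplications is therefore at most
$k|B_{D+1}|+l|B_D|$.

The ratio $\binom d{i-1}/\binom di$ is at most $1/g$ for $i\le D$, and
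it tends to $1/g$ when $|i-D|$ is bounded. By dominated convergence,
\[
\frac{T}{\binom dD}\to\frac{g^2}{g^2-1},\qquad
\frac{|B_D|}{\binom dD}\to\frac g{g-1},\qquad
\frac{|B_{D+1}|}{\binom dD}\to\frac{g^2}{g-1}.
\]
Thus $|B_D|/T\to1+1/g$ and $|B_{D+1}|/T\to g+1$. Finally,
$T\le|B_D|\le2^{H(1/(g+1))d}$.
\end{proof}

When there are few cosets, we find the copies inside a single block.

\begin{lem}\label{lem:single}
Fix $k$ and $\varepsilon>0$. For any $\theta_1,\dots,\theta_k\in K$, the
matrix $(\theta_e^{\,u})_{0\le u<l,\,1\le e\le k}$ has a linear circuit
with $(1+\varepsilon)l+O(1)$ multiplications and $O(l)$ additions. The
implied constants depend only on $k$ and $\varepsilon$.
\end{lem}

\begin{proof}
Cut the rows into groups of $h$, and let $V$ consist of the first $h$
rows. Group $q$ is $V\diag(\theta_e^{\,hq})$. After $k$ multiplications
per group, it remains to apply the same matrix $V$ to
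$\lceil l/h\rceil$ vectors. Use Lemma~\ref{lem:batch} with $d=hk$,
padding the last batch. The cost per group is
$(1+o(1))(1+1/g)(h+gk)+k$, where the $o(1)$ refers to $h\to\infty$. This
is at most $(1+\varepsilon)h$ if we choose first $g$ and then $h$ large
enough. The batch size depends only on these choices.
\end{proof}

When there are many cosets, many of them have identical blocks.

\begin{lem}\label{lem:many}
For any sets $J$ with $|J|=o(\rho)$ and $\rho\ge n^{0.95}$, we have
$\mu(F_J)\le(1+o(1))\rho$.
\end{lem}

\begin{proof}
Compute the blocks with $m_C<m$ directly, at total cost $O(m2^{m/2})$. A
block with $m_C=m$ depends only on $E_C$, and its entries lie in a space
of dimension $d=m$. Fix $g\ge9$.

Group the cosets of size $m$ with $k_C\le m/10$ by their sets $E_C$.
There are at most $2^{H(0.1)m}$ groups. By Lemma~\ref{lem:batch}, their
complete batches cost at most $(1+o(1))(1+1/g)(\rho+g|J|)$ in total.

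At most $10|J|/m$ cosets of size $m$ remain. Pad their blocks to the
full $m\times m$ block and treat them as one further group, with the
parameter $9$ in place of $g$. For large $m$, their complete batches
cost at most $12m$ per coset, hence at most $120|J|$.

Each group leaves fewer than $2^{H(0.1)m}$ blocks outside complete
batches. Since $2H(0.1)<0.94$, computing all of these directly costs
$O(m^22^{0.94m})=o(\rho)$. The total is at most
$(1+1/g+o(1))\rho$, and $g$ is arbitrary.
\end{proof}

We next bound how often an interval meets the same coset.

\begin{lem}\label{lem:count}
For $J=\{1,\dots,r\}$ with $r<n$,
\[
\sum\nolimits_Ck_C^2\,\frac m{m_C}\le r\Big(6+\frac{4mr}n\Big)
\qquad\text{and}\qquad
\frac r\rho\le\frac6m+\frac{4r}n .
\]
\end{lem}

\begin{proof}
The first sum counts the pairs $(j,s)$ with $0\le s<m$ and
$j,\,2^sj\in J$. Let $2^{u-1}\le r<2^u$, and put $z=m-u$ and
$s'=\min(s,m-s)$. Doubling modulo $n$ rotates the $m$-bit expansion. The
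conditions $j\in J$ and $2^sj\in J$ therefore force two cyclic runs of
$z$ zeros at offset $s'$. These runs cover either all positions, which
is impossible for $j\ne0$, or $z+\min(s',z)$ positions. So each $s$
contributes at most $2^{u-\min(s',z)}$ pairs. The total is at most
$2^u(3+m2^{-z})\le2r(3+2mr/n)$.

The second inequality follows from the first and the Cauchy--Schwarz
inequality $r^2\le\rho\sum_Ck_C^2/m_C$.
\end{proof}

We can now prove the multiplicative upper bounds of
Theorem~\ref{thm:rs}. By Lemma~\ref{lem:count}, $r=o(n)$ implies
$r=o(\rho)$. If $r>n/m$, then Lemma~\ref{lem:many} gives
$\mu(F_J)\le(1+o(1))\rho$.

Suppose that $r\le n/m$. Lemma~\ref{lem:count} gives
$\sum_Ck_C^2\le10r$ and $rm\le10\rho$. For $j\in C\cap J$, the number
$(2^{m_C}-1)j$ is a positive multiple of $n$, so $m_C\ge\log m$. Fix
$k_0$ and $\varepsilon$. Each block $L_C$ has the form treated in
Lemma~\ref{lem:single}. Those with $k_C\le k_0$ therefore cost
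$(1+\varepsilon+o(1))\rho$ in total. The others are computed directly at
cost
\[
\sum_{k_C>k_0}m_Ck_C\le\frac m{k_0}\sum_Ck_C^2\le\frac{100\rho}{k_0}.
\]
Since $k_0$ and $\varepsilon$ are arbitrary, again
$\mu(F_J)\le(1+o(1))\rho$. This settles the Chien search, and
transposition settles the syndromes.

For systematic encoding, place the message in positions $r,\dots,n-1$,
put zeros in the other positions, and compute the syndromes
$S_1,\dots,S_r$ of this word. The parity symbols are the coefficients of
the polynomial $p$ of degree less than $r$ with $p(\alpha^j)=S_j$. Let
$G(x)=\prod_{j=1}^r(x+\alpha^j)$. Lagrange interpolation gives
\[
p(x)=G(x)\sum_{i<r}x^i\sum_{j=1}^r
\frac{S_j\,\alpha^{-j}}{G'(\alpha^j)}\,\alpha^{-ij}\pmod{x^r}.
\]
By Bluestein's identity $ij=\binom{i+j}2-\binom i2-\binom j2$, this
takes $O(r)$ scalings and two products by fixed polynomials of degree
$O(r)$. Polynomial multiplication in degree $O(r)$ has a bilinear
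algorithm over $\F_2$ with $O(r)$ products \cite{CC,STV}, and such an
algorithm remains valid over $K$. The extra cost is $O(r)=o(\rho)$.

For comparison with Theorem~\ref{thm:two}, we also record what
Lemma~\ref{lem:batch} gives for the full DFT. All blocks of size $m$ are
equal, and each costs $(1+o(1))(1+1/g)(1+g)m$. For fixed $g>1$, the
short cosets and the incomplete batch cost $o(n)$. Letting $g$ approach
$1$ gives $\mu(F)\le(4+o(1))n$.

\subsection{Additive Complexities}
\label{sec:add}
For fixed parameters, the circuits above use $O(m^3)$ additions per
coset, and hence $O(nm^2)$ additions for $L$. We let the parameters vary
slowly enough with $m$ that the implied constant stays below $m$.

Now consider the matrix $A$ in \eqref{eq:cfft}. Each of its columns
belonging to $C$ satisfies the linear recurrence given by the minimal
polynomial of $\alpha^{s_C}$. Consequently $Av$ consists of the first
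$n$ coefficients of a power series $\sum_Cp_C(z)/q_C(z)$. Here $q_C$ is
a fixed binary polynomial of degree $m_C$, and $p_C$ is obtained from
the block $v_C$ by $O(m^2)$ additions. Add the fractions along a
balanced tree. Then multiply the final numerator by the precomputed
series $1/\prod_Cq_C$ modulo $z^n$.

In each of these products, one factor is a fixed binary polynomial.
Fixing that factor in Sch\"onhage's algorithm \cite{Sch} leaves a
circuit with $O(N\log N\log\log N)$ additions and no multiplications for
a product of degree $N$. Thus $A$ takes $O(n\log^2n\log\log n)$
additions.

It remains to consider the two polynomial products in the encoder. To
obtain a suitable bilinear algorithm over $\F_2$, cut the factors into
pieces of $s=\lceil\log r\rceil+2$ coefficients and regard the pieces as
elements of GF$(2^{2s})$. Evaluate at $O(r/s)$ points, multiply, and
interpolate. Fast evaluation and interpolation at fixed points are
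$\F_2$-linear and take $r(\log 2r)^{O(1)}$ additions \cite{BCS}. Each
pointwise product takes $O(s)$ multiplications \cite{CC,STV} and
$O(s^2)$ additions. This completes the upper bounds of
Theorem~\ref{thm:rs}.

\subsection{Multiplicative Complexities: Lower Bounds}
\label{sec:lower}
The converse in Theorem~\ref{thm:rs} follows from the classical row and
column arguments \cite{Win70}, which we include for completeness.

Suppose that an arithmetic circuit with $\mu$ multiplications computes
$v\mapsto Mv$ on $K^k$. We claim that $M$ maps some subspace
$V\subseteq\F_2^k$ of codimension at most $\mu$ to binary vectors. We
maintain a set $v_0+KV$ on which the products considered so far are
constant. On this set, each operand of the next product is a binary
linear form plus a constant. If the first operand is not constant,
restrict to the subset where it vanishes. Otherwise, restrict to a
subset where the second operand is constant. Either step lowers
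$\dim V$ by at most one. At the end, the outputs are binary forms plus
constants, which proves the claim.

An encoder maps $V$ injectively into the binary subcode, so
$n-r-\mu\le n-\rho$. For the syndromes, the kernel of $M$ on $V$ has
dimension at least $n-\mu-r$ and lies in the binary subcode, which gives
the same inequality. For the Chien search, set the constant term to
zero. The outputs span an $\F_2$-space of linear functions of dimension
$\rho$. Modulo constants, this space is contained in the span of the $r$
inputs and the $\mu$ products. In all three cases $\mu\ge\rho-r$, and
Theorem~\ref{thm:rs} is proved.

\medskip
To prove Theorem~\ref{thm:two}, we must add the row and column bounds.
For an $l\times k$ matrix $M$, define
\[
\col(M)=k-\dim\{v\in\F_2^k:Mv\in\F_2^l\},\qquad\row(M)=\col(M^T).
\]
If $v$ and $F_Jv$ are both binary, then squaring shows that $v$,
extended by zero, is constant on cosets. If $u$ and $F_J^Tu$ are both
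binary, then $F_J^Tu$ is constant on each $C\cap J$. The map
$u\mapsto F_J^Tu$ has rank $\rho$ over $\F_2$. Hence
\begin{equation}
\col(F_J)\ge|J|-\kappa,\qquad\row(F_J)\ge\rho-\kappa .
\label{eq:rowcol}
\end{equation}

Let $\Omega$ be an algebraic closure of $\F_2$, and let
$R=K\otimes_{\F_2}\Omega$. We identify $K$ with $K\otimes1$ and $\Omega$
with $1\otimes\Omega$. The definitions of $\row$ and $\col$ give the
same numbers with $\Omega$ in place of $\F_2$. Call an $\Omega$-linear
map $\varphi:R\to\Omega$ \emph{admissible} if $\varphi(1)=0$ and
$\varphi(aR)\ne0$ for every $a\ne0$. We apply $\varphi$ to matrices and
vectors entrywise.

\begin{lem}\label{lem:rc}
Let a linear circuit for $M$ multiply by the constants
$c_1,\dots,c_\mu$. Let $\varphi$ be admissible, and let $\mu_0$ be the
number of indices $i$ with $\varphi(c_i)=0$. Then
\[
\mu+\mu_0\ge\row(M)+\col(M)-\rank\varphi(M).
\]
\end{lem}

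\begin{proof}
Let $w=w(v)$ be the vector of products. There are binary matrices
$P,E,A_0,Q$, with $E$ strictly lower triangular, such that
\[
w_i=c_i\,(Pv+Ew)_i,\qquad Mv=A_0v+Qw .
\]
By linearity, these equations remain valid for $v\in R^k$. On the space
$(\ker\varphi)^k$, consider the $\Omega$-linear maps
$Y(v)=\varphi(w(v))$ and $W(v)=\varphi(Mv)$. Since
$\varphi(A_0v)=0$ there, we have $W=QY$. Therefore
\begin{equation}
\mu\ge\rank Y=\rank W+\rank\big(Y|_{\ker W}\big). \label{eq:split}
\end{equation}

A vector $u\in\Omega^l$ annihilates the image of $W$ exactly when every
entry $a$ of $u^TM$ satisfies $\varphi(a\ker\varphi)=0$. This condition
says that the functional $z\mapsto\varphi(az)$ is a scalar multiple of
$\varphi$. By admissibility, it is equivalent to $a\in\Omega$. Hence
$\rank W=\row(M)$.

Since $\varphi(1)=0$, the space
\[
S=\{v\in\Omega^k:\ \varphi(M)v=0,\ \ (Pv)_i=0
\text{ whenever }\varphi(c_i)=0\}
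\]
lies in $\ker W$. Its dimension is at least
$k-\rank\varphi(M)-\mu_0$. Suppose that $v\in S$ and $Y(v)=0$. We show
by induction that $w=0$. If $w_1,\dots,w_{i-1}$ vanish, then
$w_i=c_i(Pv)_i$ with $(Pv)_i\in\Omega$, and so
$\varphi(c_i)(Pv)_i=0$. Whether or not $\varphi(c_i)$ is zero, we get
$(Pv)_i=0$ and $w_i=0$.

It follows that $Mv=A_0v\in\Omega^l$. Thus
$\dim(S\cap\ker Y)\le k-\col(M)$, and the last term of \eqref{eq:split}
is at least $\col(M)-\rank\varphi(M)-\mu_0$.
\end{proof}

We need a functional that gives $F_J$ small rank but vanishes on few of
the circuit's constants. Let $\sigma$ be the $\Omega$-linear extension
to $R$ of squaring on $K$, and let $b$ be the odd part of $m$. By the
normal basis theorem, $R$ is a free module of rank one over
$\Omega[\sigma]/(\sigma^m-1)$. The generalized eigenspaces of $\sigma$
are therefore indexed by the $b$-th roots of unity, and each has
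dimension $m/b$. Squaring permutes these roots. At most $b^{2/3}$ of
them have order at most $b^{1/3}$, and every other root lies in an orbit
of length greater than $\frac13\log b$.

\begin{lem}\label{lem:phi}
Let $b\to\infty$. For any $c_1,\dots,c_\mu\in K\setminus\F_2$, there is
an admissible $\varphi$ such that $\varphi(c_i)=0$ for only $o(\mu)$
indices $i$, and $\rank\varphi(F_J)=o(\kappa m)$ for every $J$. Both
estimates are uniform in the constants and in $J$.
\end{lem}

\begin{proof}
The \emph{support} of $c\in K\setminus\F_2$ is the set of roots at which
the image of $c$ in $R/\Omega$ has a nonzero component. It is nonempty.
It is closed under squaring, because the automorphism of $R$ that
squares $\Omega$ and fixes $K$ carries the generalized eigenspace of
$\zeta$ to that of $\zeta^2$.

Put $\varepsilon=(\frac13\log b)^{-1/2}$. Form a set $Z$ of roots as
follows. Include one fixed root other than $1$, include all roots of
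order at most $b^{1/3}$, and include each remaining root independently
with probability $\varepsilon$. A given support misses $Z$ with
probability at most $(1-\varepsilon)^{1/\varepsilon^2}\le\varepsilon$.
By Markov's inequality, some choice of $Z$ has
$|Z|\le3(1+b^{2/3}+\varepsilon b)=o(b)$ and misses the supports of at
most $3\varepsilon\mu$ of the constants.

Let $\Phi$ be the space of functionals on $R/\Omega$ that vanish on the
components outside $Z$. It is nonzero and $\sigma$-invariant, and its
dimension is at most $|Z|m/b=o(m)$. The algebra $R$ is isomorphic to
$\Omega^m$, and $\sigma$ permutes its primitive idempotents cyclically.
So no primitive idempotent is annihilated by all of $\Phi$. As $\Omega$
is infinite, some $\varphi\in\Phi$ is nonzero on every primitive
idempotent and on every $c_i$ whose support meets $Z$. This $\varphi$ is
admissible.

Column $e$ of $\varphi(L_C)$ lists the values of
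$\varphi\circ\sigma^e\in\Phi$ at the elements $\theta_C^{\,u}$. Hence
$\rank\varphi(L_C)\le\dim\Phi$. By \eqref{eq:cfft},
$\rank\varphi(F_J)\le\kappa\dim\Phi$.
\end{proof}

Multiplications by $0$ and $1$ can be removed from any circuit.
Lemmas~\ref{lem:rc} and~\ref{lem:phi}, together with
\eqref{eq:rowcol}, then give
\[
(1+o(1))\,\mu(F_J)\ge\rho+|J|-2\kappa-o(\kappa m).
\]
Since $\rho+|J|\le2\kappa m$, Theorem~\ref{thm:two} follows. For the
full DFT, note that $\kappa m=(1+o(1))n$.

\medskip
Theorem~\ref{thm:bil} uses one more property of binary matrices: they
commute with entrywise squaring. For a matrix $G$ over $\Omega$, let
$G^{(2)}$ be its entrywise square, which has the same rank as $G$. Let
$\tau(G)$ be the rank of the bilinear form $u^TG^{(2)}v$ restricted to
the vectors with $u^TG=0$ and $Gv=0$. The number $\tau$ is additive over
diagonal blocks. It is unchanged when $G$ is multiplied on either side
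by an invertible binary matrix.

\begin{lem}\label{lem:psi}
If $b\to\infty$, there is an $\Omega$-linear $\psi:R\to\Omega$ with
$\psi(1)=0$ and $\tau(\psi(F))\ge(1/2-o(1))n$.
\end{lem}

\begin{proof}
Squaring has $o(b)$ orbits on the $b$-th roots of unity. Taking
alternate elements in each orbit gives a set $Z$ of $(1/2-o(1))b$ roots
that is disjoint from $Z^2=\{\zeta^2:\zeta\in Z\}$. In particular,
$1\notin Z$.

Write $\Lambda=\Omega[\sigma]/(\sigma^m-1)=\bigoplus_\zeta\Lambda_\zeta$,
where $\Lambda_\zeta\cong\Omega[s]/(s^{m/b})$. Identify $R$ with
$\Lambda$ by means of a normal element $\gamma\in K$. Let $\psi$ be the
coefficient of $s^{m/b-1}$ on each $\Lambda_\zeta$ with $\zeta\in Z$,
and let it be zero on the other summands. The element $1\in K$ lies in
the summand with $\zeta=1$, so $\psi(1)=0$.

After a binary change of basis, a block of $\psi(L)$ of size $m$ is
$G=(\psi(\sigma^{i+e}\gamma))_{i,e}$. This is the matrix of the
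symmetric form $(x,y)\mapsto\psi(xy\gamma)$ on $\Lambda$. The summands
are mutually orthogonal, and the form is nondegenerate on those with
$\zeta\in Z$ and zero on the others. Squaring the coordinates in the
basis $(\sigma^i)$ carries $\Lambda_\zeta$ to $\Lambda_{\zeta^2}$. Hence
$G^{(2)}$ is nondegenerate on $\bigoplus_{\zeta\in Z^2}\Lambda_\zeta$,
and this space lies in the kernel of $G$. Thus
$\tau(G)\ge|Z|m/b=(1/2-o(1))m$. There are $(1-o(1))n/m$ such blocks, and
the matrices $A$ and $\Pi$ in \eqref{eq:cfft} are binary and invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bil}]
Take a factorization \eqref{eq:bil} of $F$, and absorb any binary
constants $c_i$ into $A_0$. Let $V\subseteq\Omega^\mu$ be the column
space of $P$, and let $U\subseteq\Omega^\mu$ be the row space of $Q$. By
\eqref{eq:rowcol}, both have dimension at least $n-\kappa=n-o(n)$.
Orthogonality below refers to the standard bilinear form on
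$\Omega^\mu$.

Let $\psi$ be as in Lemma~\ref{lem:psi}, and put
$X=\diag(\psi(c_i))$. Then $\psi(F)=QXP$ and $\psi(F)^{(2)}=QX^2P$. If
$\psi(F)v=0$, then $XPv\in U^\perp$. If $u^T\psi(F)=0$, then
$XQ^Tu\in V^\perp$. The inner product of these two vectors is
$u^T\psi(F)^{(2)}v$. Therefore the standard form on
$V^\perp\times U^\perp$ has rank at least $(1/2-o(1))n$.

To bound this rank from above, take $\varphi$ from Lemma~\ref{lem:phi}.
Let $\Delta$ be $\diag(\varphi(c_i))$ with its zero diagonal entries
replaced by ones. Then $\Delta$ is invertible, and
\[
e:=\rank(Q\Delta P)=\rank(Q\Delta^2P)=o(n+\mu).
\]
Put $U_1=\Delta U\cap V^\perp$ and $V_1=\Delta V\cap U^\perp$. These
have dimensions $\dim U-e$ and $\dim V-e$. Their codimensions in
$V^\perp$ and $U^\perp$, respectively, are both
$\mu-\dim U-\dim V+e$. On $U_1\times V_1$ the form has rank at most
$\rank(Q\Delta^2P)=e$. Consequently
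\[
(1/2-o(1))n\le2(\mu-\dim U-\dim V+e)+e\le2\mu-4n+o(n+\mu),
\]
which gives $\mu\ge(9/4-o(1))n$.
\end{proof}

\subsection{Discussions}
\label{sec:discussion}
Table~\ref{tab:cmp} compares the bounds for the syndromes of a
$t$-error-correcting code. By Theorem~\ref{thm:rs}, the leading term in
its last two rows is the same, so no future algorithm can improve it.

\begin{table}[htb]
\centering
\caption{Multiplications for the syndromes of a narrow-sense RS code of
length $n=2^m-1$ and redundancy $2t\le\sqrt n$.}
\label{tab:cmp}
\begin{tabular}{|l|c|}
\hline
Method & Multiplications\\ \hline
Horner's rule & $2t(n-1)$\\ \hline
Pruned CFFT, blocks as in \cite{WY} & $O(tm^{\log3})$\\ \hline
Pruned CFFT, blocks as in \cite{CC,STV} & $O(tm)$\\ \hline
Theorem~\ref{thm:rs} & $(1+o(1))\,tm$\\ \hline
Every arithmetic circuit & at least $tm-2t$\\ \hline
\end{tabular}
\end{table}

Theorem~\ref{thm:rs} also holds after shortening the code to any length
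at least $\rho$. The binary subcode has a generator polynomial of degree
$\rho$, so its redundancy does not change, and this is all that the
lower bound uses. The rate condition, however, cannot be dropped. If
$r\ge\delta n$ for a fixed $\delta>0$ and the odd part of $m$ tends to
infinity, then Theorem~\ref{thm:two} shows that linear circuits for the
syndromes need at least $(1+\delta-o(1))\rho$ multiplications.

Lemma~\ref{lem:rc} is also effective at small lengths. Let $m$ be an odd
prime for which $2$ is a primitive root. Every constant outside $\F_2$
then has all nontrivial $m$-th roots of unity in its support. Taking a
single such root for $Z$ gives $\mu_0=0$ and
$\rank\varphi(F)\le(n-1)/m$. Hence
\[
\mu(F)\ge(2m-3)(n-1)/m .
\]
For $m=3$ this is $6$, so the $7$-point algorithm in \cite{Fed18} is
optimal among all linear circuits.

Several of our arguments have precedents. That a matrix product with one
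small dimension needs only about one multiplication per entry of the
large matrix goes back to Brockett and Dobkin \cite{BD}; see also
\cite{Cop}. Lemma~\ref{lem:batch} is a statement of this kind in which
all free scalars are binary. Batches indexed by the Boolean cube also
appear in recent work on Fourier circuits of size below $n\log n$
\cite{OAI,Ye}, which counts all operations. Lemma~\ref{lem:rc} is
related to Fiduccia's combined row and column bound \cite{Fid}, which by
itself gains only about $m$ over the row bound for the DFT, because the
blocks repeat. Our proof adapts the converse argument of Cadambe and
Jafar \cite{CJ} for wireless networks with feedback. The eigenspaces of
$\sigma$ play the role of the users, and each multiplication is one use
of the channel.

We have not determined the constant for the full DFT or for codes of
rate bounded away from one. When $m$ is a power of two, $\sigma$ has a
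single eigenvalue, and the proofs of Theorems~\ref{thm:two}
and~\ref{thm:bil} do not apply. Theorem~\ref{thm:rs} holds for all $m$.

\section{Hardware Implementations}
The circuit of Lemma~\ref{lem:batch} has a regular structure. It
consists of subset-sum networks on Hamming balls, copies of the binary
modules $N_i$, and one layer of constant multipliers. In the setting of
Lemma~\ref{lem:many}, the multiplier constants $c(a)$ depend only on a
basis of $K$. The choice of syndromes affects only the binary modules
and the number of parallel lanes, so one bank of multipliers can be
reused across batches. The network for $A$ in Sec.~\ref{sec:add} is a
tree of fixed binary filters and contains no field multipliers.

The batches needed to approach the constant $1$ are large. Our upper
bounds are asymptotic, and we make no claim that these circuits improve
on optimized CFFTs such as those of \cite{CY} for $m\le12$.

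\end{document}
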